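# Square-Summability Is the Exact Last-Iterate Guarantee of CFR⁺ in Regularized Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward transformation methods solve a zero-sum extensive-form game through a sequence of perturbed regularized games. Meng et al. proved that, in each such game, the distances from the iterates of CFR⁺ to the equilibrium are square-summable. These games are strongly monotone, so a linear rate might be expected. We prove a converse instead: every square-summable sequence is eventually a lower bound on the error of CFR⁺ in some regularized game. If the sequence has small norm and varies slowly, the error can be made to follow it within constant factors. Hence the exponent 2 and the known $O(1/\sqrt T)$ best-iterate rate are optimal, and there is no uniform last-iterate rate. The examples start from zero regrets, have bounded condition number, and allow any sufficiently small perturbation. They are $12\times12$ matrix games for simultaneous updates and games with four information sets for alternating updates. We also construct a single, larger game with rational payoffs on which CFR⁺ converges with no computable rate. The constructions use a degenerate boundary equilibrium, but their finite-horizon consequences hold on open sets of games.

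## 1 Introduction

Extensive-form games (EFGs) describe sequential decisions under private information. In the two-player zero-sum case, a Nash equilibrium (NE) is usually computed by Counterfactual Regret Minimization (CFR) [Zinkevich et al., 2007]. Its variant CFR⁺ [Tammelin, 2014] runs Regret Matching⁺ (RM⁺) at each information set (infoset) and needs no tuning of a step size.

The classical guarantees for CFR concern averaged strategies. To make the current strategy converge, the Reward Transformation (RT) framework adds a strongly convex penalty around a reference strategy and periodically moves the reference [Pérolat et al., 2021, Liu et al., 2023]. Meng et al. [2023] showed that CFR⁺ can solve the resulting inner problems, and built the algorithm RTCFR⁺ on this fact. If $d_t$ denotes the distance from the $t$-th iterate to the NE of a perturbed regularized game, they prove that $\sum_t d_t^2<\infty$.

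This bound gives convergence and an $O(1/\sqrt T)$ rate for the best iterate [see also Ren et al., 2025]. It does not say when the last iterate becomes accurate, although that is the iterate RTCFR⁺ uses. Projected gradient descent-ascent with a suitable step size converges linearly on the same problems. We therefore ask:

<p align="center"><i>Does the error of CFR⁺ in regularized games obey any bound stronger than square-summability?</i></p>

In the worst case it does not. For small perturbations and zero initial regrets, we prove the following.

1. Every slowly varying positive sequence of small $\ell_2$ norm is, within absolute constant factors, the error sequence of CFR⁺ in a game of fixed size (Theorem 4.1).
2. Consequently, under simultaneous updates, a sequence is eventually dominated by some error sequence if and only if it is square-summable. Every order $t^{-q}$ with $q>1/2$ occurs, and an error of constant size can occur at any prescribed iteration (Corollary 4.2).
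3. On one game with rational payoffs, $\sum_t d_t^q=\infty$ for every $0<q<2$, and the time after which $d_t$ stays below a given accuracy has no computable bound (Theorem 4.3).

The proofs address two difficulties. First, we must control an infinite trajectory of a nonlinear algorithm in a zero-sum game, where every influence of one player on the other has an opposite reaction. We arrange the actions in four layers and send a small pulse of probability around them. The regularizer erases each layer after use, and an extra action in each layer makes the reaction nonpositive, so that RM⁺ truncates it. The direction of the pulse then follows any prescribed three-layer ReLU network without biases, exactly.

Second, every pulse permanently increases the accumulated regrets and so changes all later gains. The size of the pulse therefore cannot be prescribed in advance. We choose the gains adaptively, and prove that later choices change earlier sizes by at most a factor of two.

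## 2 Preliminaries

**Games.** Our examples are EFGs in which each player moves once, choosing among $k$ actions without seeing the opponent's choice. In a *matrix game*, each player has one infoset. In a *two-type game*, chance first deals each player an independent uniform private bit, so each player has two infosets. We write $\nu\in\{2,4\}$ for the total number of infosets.

A sequence-form strategy $x_i$ lists one distribution for each infoset of player $i$. Player 0 minimizes $x_0^{\top}Ax_1$ and player 1 maximizes it. Every matrix $A$ of the right size defines such a game, whose leaf payoffs are the entries of $(\nu/2)^2A$.

**Perturbed regularized games.** Let $\mu>0$, let $r$ be a reference profile, and let $\mathcal X_i^\gamma$ be the set of strategies that give every action probability at least $\gamma\ge0$. The perturbed regularized game is

$$
\min_{\hat x_0\in\mathcal X_0^\gamma}\ \max_{\hat x_1\in\mathcal X_1^\gamma}\ \hat x_0^{\top}A\hat x_1+\frac\mu2\|\hat x_0-r_0\|_2^2-\frac\mu2\|\hat x_1-r_1\|_2^2. \tag{1}
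$$

It has a unique NE $\hat x^*$. The losses of the players are

$$
\hat\ell_0=A\hat x_1+\mu(\hat x_0-r_0),\qquad \hat\ell_1=-A^{\top}\hat x_0+\mu(\hat x_1-r_1).
$$

We put $\alpha=\gamma k$ and assume throughout that $\alpha\le1/2$.

**CFR⁺.** In our games the counterfactual values are $-\hat\ell$. The update of Meng et al. [2023, Eq. (4)] at an infoset $I$ is therefore

$$
\begin{aligned}
&\sigma^t(I)=\theta_I^t/\|\theta_I^t\|_1,\qquad \hat x^t(I)=(1-\alpha)\sigma^t(I)+\gamma\mathbf 1,\\
&\theta_I^{t+1}=\Big[\theta_I^t+\eta\big(\langle\hat\ell^t(I),\sigma^t(I)\rangle\mathbf 1-\hat\ell^t(I)\big)\Big]^+ ,
\end{aligned}\tag{2}
$$

where $[\cdot]^+$ is the coordinatewise positive part. Unless stated otherwise, $\theta^1=0$ and $\sigma^1$ is uniform. The strategies then do not depend on $\eta>0$.

**Update order.** With *simultaneous* updates, both losses are evaluated at $\hat x^t$. With *alternating* updates, the loss of player 1 is evaluated at $(\hat x_0^{t+1},\hat x_1^t)$. Meng et al. analyze the first order and run experiments with the second. We treat two settings together:

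- **(S)** matrix games with simultaneous updates, for which $\nu=2$ and we set $\chi=0$;
- **(A)** two-type games with alternating updates, for which $\nu=4$ and we set $\chi=1$.

## 3 Problem Statement

Let $d_t=\|\hat x^t-\hat x^*\|_2$. The following guarantee is our starting point.

**Theorem 3.1** (Meng et al. [2023], Theorem 4.1 and its proof). *In every perturbed regularized two-player zero-sum EFG with $\mu>0$ and $\gamma>0$, simultaneous CFR⁺ with any $\theta^1\ge0$ and any $\eta>0$ satisfies $\sum_{t\ge1}d_t^2<\infty$.*

Our objective is to determine which square-summable sequences can occur as errors. To exclude slowness caused by size or conditioning, we keep the number of actions fixed and the payoffs of order $\mu$.

On such games the operator $\hat\ell$ is $\mu$-strongly monotone and $L$-Lipschitz with $L=O(\mu)$. Projected gradient descent-ascent with step size $\mu/L^2$ therefore contracts by the fixed factor $\sqrt{1-\mu^2/L^2}$. Also, the duality gap of (1) at $\hat x^t$ is at least $\mu d_t^2/2$, so our lower bounds carry over to the gap. Appendix A discusses further related work.

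## 4 Last-Iterate Lower Bounds for CFR⁺ in Perturbed Regularized Games

**Theorem 4.1** (Proof is in Appendix B). *There are absolute constants $c,C>0$ with the following property. Take setting (S) with $k=12$ or setting (A) with $k=7$. Fix any $\mu>0$, any $\gamma\in[0,1/(2k)]$ and any reference $r$. Let $(\epsilon_t)_{t\ge2}$ be a positive sequence with*

$$
\sum_{t\ge2}\epsilon_t^2\le c,\qquad \frac89\le\frac{\epsilon_{t+1}}{\epsilon_t}\le\frac98 .
$$

*Then there is a game with payoffs in $(-10^3\mu,10^3\mu)$ on which CFR⁺, started from zero regrets, satisfies*

$$
\epsilon_t/C\le d_t\le C\epsilon_t\qquad\text{for all }t\ge2 .
$$

The default parameters of RTCFR⁺, $\mu=10^{-3}$ and $\gamma=10^{-10}$, are covered with payoffs in $[-1,1]$. For lower bounds alone, the condition on consecutive ratios can be dropped.

**Corollary 4.2** (Proof is in Appendix B). *There are absolute constants $c_1,c_2>0$ such that the following hold for the parameters and the class of games in Theorem 4.1.*

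*(a) For every nonnegative sequence with $\sum_t\epsilon_t^2\le c_1$, some game has $d_t\ge\epsilon_t$ for all $t\ge1$.*

*(b) In setting (S) with $\gamma>0$, let $(\epsilon_t)$ be any nonnegative sequence. Some game has $d_t\ge\epsilon_t$ for all large $t$ if and only if $\sum_t\epsilon_t^2<\infty$.*

*(c) For every $T$, there is a nonempty open set of games with $d_T\ge c_2$, and one with $\min_{t\le T}d_t\ge c_2/\sqrt T$.*

*(d) For every $q>1/2$, some game has $d_t=\Theta(t^{-q})$. Some game has $d_t=\Theta(1/(\sqrt t\log t))$.*

Theorem 4.1 stores an infinite sequence in one real parameter. This leaves open whether finitely described games admit a better bound, perhaps with large game-dependent constants. The next theorem excludes every computable rate.

**Theorem 4.3** (Proof is in Appendix C). *In each of the settings (S) and (A), there are constants $k$ and $C'$ with the following property. For all rational $\mu>0$, $\gamma\in[0,1/(2k)]$ and $r$, there is a game with $k$ actions per infoset and rational payoffs in $[-C'\mu,C'\mu]$ on which CFR⁺, started from zero regrets, satisfies $\sum_td_t^2<\infty$, but:*

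*(a) $\sum_td_t^q=\infty$ for every $0<q<2$;*

*(b) no computable function $T:\mathbb N\to\mathbb N$ satisfies $d_t<1/i$ for all $i\ge1$ and $t\ge T(i)$.*

**Proof sketch of Theorems 4.1 and 4.3.** Both proofs embed a ReLU network in CFR⁺ and use it to steer the size of a pulse. We give the construction here and prove its properties in Appendix D.

**The network.** A *network* consists of matrices $V_0,V_1,V_2\in\mathbb R^{w\times w}$. It defines the positively homogeneous map

$$
\Phi(y)=[V_2[V_1[V_0y]^+]^+]^+ .
$$

Let $\kappa$ be the least positive integer such that $\kappa^2$ bounds all entries of the matrices $|V_j|^{\top}|V_j|$, where $|\cdot|$ acts entrywise. We add one *guard* coordinate by setting

$$
W_j=\begin{pmatrix}V_j&0\\ \kappa\mathbf 1^{\top}&0\end{pmatrix}\quad(j=0,1,2),\qquad W_3=\operatorname{diag}(1,\dots,1,0).
$$

Indices of the $W_j$ are read modulo 4. Let $p\ge0$, and let $p'$ be its first $w$ coordinates. For $j\le2$, the vector $W_j^{\top}[W_jp]^+$ consists of $V_j^{\top}[V_jp']^++\kappa^2\|p'\|_1\mathbf 1$ followed by a zero. By the choice of $\kappa$, and since $W_3\ge0$,

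$$
W_j^{\top}[W_jp]^+\ge0\qquad\text{for all }j\text{ and all }p\ge0. \tag{3}
$$

Given $p^0\in\mathbb R_{\ge0}^{w+1}$, put $s^0=\dots=s^{\nu-1}=1$ and define *pulses* $p^\tau$ by

$$
\begin{aligned}
p^{\tau+1}&=\frac{[W_\tau p^\tau]^+}{s^{\tau+1}+\|[W_\tau p^\tau]^+\|_1},\qquad s^{\tau+\nu}=s^\tau+\delta^\tau,\\
\delta^\tau&=\|p^\tau\|_1^2+\|p^\tau\|_2^2+\chi\langle W_\tau p^\tau,p^{\tau+1}\rangle\ \ge0 .
\end{aligned}\tag{4}
$$

**The hard game.** There are four *layers*, each with $w+1$ actions. Player 0 owns layers 0 and 2, and player 1 owns layers 1 and 3. In (S), a player's two layers share her infoset. In (A), each layer has its own infoset. Every infoset also has a *default* action and a *loader* action. Thus $k=2w+4$ in (S) and $k=w+3$ in (A). Let $e$ and $g^0$ be the indicator vectors of the defaults and of the loaders, and let $\hat e=(1-\alpha)e+\gamma\mathbf 1$.

Define a skew-symmetric matrix $S^0$, indexed by all actions, as follows.

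- The block with rows in layer $j+1$ and columns in layer $j$ is $W_j$. The opposite block is $-W_j^{\top}$.
- For each pair of infosets of different players, the loader row and loader column of their $k\times k$ block are chosen so that all rows and columns of that block sum to zero.
- All other entries vanish. In particular, default rows and columns are zero.

The loaders serve to create the first pulse from zero regrets. Suppose $\|p^0\|_1<1$ and put $z^0=p^0/(1-\|p^0\|_1)$. Let $\zeta$ equal $z^0$ on layer 0, equal $-\|z^0\|_1$ at the loader of the same infoset, and vanish elsewhere. Let $\mathbf 1_*$ be the indicator of one loader of player 1. Set

$$
S=S^0+k\big(\zeta\mathbf 1_*^{\top}-\mathbf 1_*\zeta^{\top}\big),\qquad g=g^0-\chi k\langle z^0,p^0\rangle\mathbf 1_* . \tag{5}
$$

Let $-B$ be the block of $S$ whose rows belong to player 0 and whose columns belong to player 1. With $f=r-\hat e+(1-\alpha)g$, the game $\mathcal G(p^0)$ has the matrix

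$$
A=\mu\Big[B+\tfrac2\nu\,(f_0-B\hat e_1)\mathbf 1^{\top}-\tfrac2\nu\,\mathbf 1(f_1+B^{\top}\hat e_0)^{\top}\Big]. \tag{6}
$$

We say that $\sigma$ *carries* some pulses if each of these pulses $p^\tau$ gives the probabilities on layer $\tau\bmod4$, and all remaining probability is on the defaults.

**Lemma 4.4** (Proof is in Appendix D.1). *For each network and setting there is $\beta_0>0$ with the following property. If $\|p^0\|_1\le\beta_0$, then the NE of (1) for $\mathcal G(p^0)$ is $\hat e$. Moreover, for $t\ge2$, the iterate $\sigma^t$ carries $p^{t-2}$ in (S), and carries $p^{2t-4}$ and $p^{2t-3}$ in (A), provided that $\|p^\tau\|_1\le\beta_0$ and $s^\tau\le5/4$ for these and all earlier indices $\tau$.*

**The size of the pulse.** *Lap* $n$ consists of the iterations that carry $p^{4n},\dots,p^{4n+3}$. There are four such iterations in (S) and two in (A).

Let $\lambda(y)$ be the sum of a fixed subset of the coordinates of $y$. A *run* is a finite or infinite sequence $y_0,y_1,\ldots\in[0,1]^w$, together with signs $b_n\in\{-1,+1\}$, such that

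$$
\lambda(y_n)=1,\qquad\Phi(y_n)=2^{b_n}y_{n+1}.
$$

If $p^0=a_0(y_0,0)$ with $a_0>0$, then homogeneity gives $p^{4n}=a_n(y_n,0)$ with $a_n>0$. We write

$$
u_n=\log_2a_n,\qquad\mathbf s_n=(s^{4n},\dots,s^{4n+\nu-1}),\qquad\phi(\mathbf s)=\frac4\nu\sum_i\log_2s_i .
$$

Lipschitz constants below refer to the maximum norm. The function $\phi$ is increasing and 6-Lipschitz on $[1,2]^\nu$.

**Lemma 4.5** (Proof is in Appendix D.2). *Fix a network, $\lambda$ and a setting. There are $K\ge1$, $\beta\in(0,1)$ and nonnegative functions $F$ (scalar) and $G$ (with values in $\mathbb R^\nu$) on $[0,1]\times[1,2]^\nu\times[0,1]^w$, bounded by $K$ and $K$-Lipschitz, with the following property. If a run has signs $b_0,\dots,b_N$ and $\sum_{n\le N}a_n^2\le\beta^2$, then for every $n\le N$:*

*(i) $\mathbf s_n,\mathbf s_{n+1}\in[1,1.01]^\nu$, and*

$$
u_{n+1}=u_n+b_n-\phi(\mathbf s_n)-a_nF(a_n,\mathbf s_n,y_n),\qquad \mathbf s_{n+1}=\mathbf s_n+a_n^2G(a_n,\mathbf s_n,y_n); \tag{7}
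$$

*(ii) $b_n-\frac14\le u_{n+1}-u_n\le b_n$;*

*(iii) CFR⁺ on $\mathcal G(p^0)$ satisfies $a_n/K\le d_t\le Ka_n$ throughout lap $n$.*

Thus, while the sum of squared errors stays small, each lap roughly doubles or halves the error, and the network decides which. For Theorem 4.1, the network reads its decisions from the digits of a real number. For Theorem 4.3, it computes them.

**Discussions.** *Inner loops.* By Corollary 4.2(c), no inner-loop length chosen independently of the payoffs guarantees that RTCFR⁺ solves its first regularized game to accuracy better than $c_2$. Our results concern a fixed reference. They do not assert that the outer loop diverges.

*Warm starts.* Theorem 3.1 allows arbitrary initial regrets. With this freedom, the single $12\times12$ game $\mathcal G(0)$ realizes all the sequences of Theorem 4.1 in (S), shifted by one iteration. Only $\theta^1$ varies (Remark D.1).

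*Prediction.* In (S), the lower bounds also hold for predictive CFR⁺ [Farina et al., 2021] with the last instantaneous regret as its prediction (Remark D.2).

*Limitations.* At the equilibrium of our games, the layer actions receive the minimum probability but are best responses, so strict complementarity fails. The infinite-horizon statements assume exact payoffs and exact arithmetic. They do not exclude asymptotically linear convergence in generic games. Corollary 4.2(c) does exclude a rate that is uniform over almost all games of our class. We have not optimized the constants.

## 5 Conclusions

We proved a converse to the square-summability theorem for CFR⁺ in perturbed regularized games. Even with fixed size and bounded condition number, the error can eventually dominate any square-summable sequence, and one rational game has no computable rate. A stronger guarantee must therefore restrict the games or change the algorithm or its initialization. Which error sequences can occur at a fully mixed equilibrium is not settled by our construction.

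## A Related Work

**Last-iterate convergence of regret matching.** The closest results are Theorem 3.1 and the $O(1/\sqrt T)$ best-iterate bound of Ren et al. [2025] for regularized games. We know of no earlier matching lower bound in this setting.

For unregularized matrix games, Cai et al. [2023] give numerical evidence that RM⁺ fails to converge, and prove convergence for smoothed variants. Li and Huang [2026] obtain linear rates for a scale-invariant variant under conditions on its regret norms. Nguyen et al. [2026] prove best-iterate rates and last-iterate convergence for two alternating predictive variants. Farina et al. [2023] identified small regret norms as a source of instability in RM⁺. Our trajectories exploit this instability, since their regret norms remain small forever.

**Lower bounds for last iterates.** Cai et al. [2024] show that a broad class of optimistic follow-the-regularized-leader algorithms has no uniform last-iterate rate in $2\times2$ bilinear games. Cai et al. [2025] separate last, random and best iterates. These lower bounds use a family of increasingly ill-conditioned games. On a fixed game with a unique NE, optimistic multiplicative weights with a small step size still converges linearly [Wei et al., 2021]. Our games are uniformly well conditioned, and the slow convergence persists forever on a single game.

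Theorem 4.1 is in the spirit of the prescribed convergence curves for GMRES [Greenbaum et al., 1996] and of arbitrarily slow alternating projections [Bauschke et al., 2009]. In those results the dimension grows with the horizon or is infinite.

**Computation by learning dynamics.** Andrade et al. [2022] prove that continuous-time replicator dynamics is Turing complete in general matrix games. Chatziafratis et al. [2019] encode polynomial-space computations in online gradient descent. Neumann [2015] studies noncomputable rates for fixed point iterations of computable nonexpansive maps. Theorem 4.3 concerns a fixed rational, strongly monotone problem whose solution is known explicitly.

We borrow the stack encoding from Siegelmann and Sontag [1995], and the use of the halting set to defeat computable rates from Specker [1949]. Coding by a tent map, bounded distortion, and running a machine on its own description are standard devices.

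## B Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Take $w=4$, let $\lambda$ be the sum of the first two coordinates, let $V_2$ be the identity, and let

$$
V_0=\begin{pmatrix}1&-2&0&0\\1&-1&0&0\\-2&1&0&0\\-1&1&0&0\end{pmatrix},\qquad
V_1=\begin{pmatrix}2&0&\frac12&0\\-6&6&-\frac32&\frac32\\0&0&0&0\\0&0&0&0\end{pmatrix}.
$$

Then $\kappa=7$, and $k$ equals 12 in (S) and 7 in (A).

Put $y(\rho)=(1-\rho,\rho,0,0)$. The vector $[V_0y(\rho)]^+$ equals $(1-3\rho,1-2\rho,0,0)$ for $\rho\le1/3$, and equals $(0,0,3\rho-2,2\rho-1)$ for $\rho\ge2/3$. Hence

$$
\Phi(y(\rho))=\begin{cases}2\,y(3\rho),&\rho\in[0,\frac13],\\[2pt] \frac12\,y(3-3\rho),&\rho\in[\frac23,1].\end{cases} \tag{8}
$$

Both branches map onto $[0,1]$. Consequently, any signs $b_0,\dots,b_{N-1}$ determine a nonempty closed interval $J_N$ of initial values $\rho_0$ that give a run $y_n=y(\rho_n)$ with these signs. The map $\rho_0\mapsto\rho_N$ is an affine bijection from $J_N$ onto $[0,1]$. Appending a sign gives a subinterval. Any two points of $J_N$ satisfy

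$$
|\rho_n-\rho_n'|\le3^{n-N}\qquad(n\le N). \tag{9}
$$

Take $K$ and $\beta$ from Lemma 4.5, decrease $\beta$ so that $40K\beta\le1$, and set $c=\beta^2/64$. Let $t_n$ be the first iteration of lap $n$. Put $u_n^\star=\log_2\epsilon_{t_n}$ and $a_0=\epsilon_2$. Then

$$
|u^\star_{n+1}-u^\star_n|\le4\log_2(9/8)<3/4 .
$$

We choose the signs inductively so that

$$
|u_n-u_n^\star|\le3\qquad\text{for all }n\le N\text{ and all }\rho_0\in J_N. \tag{10}
$$

This holds for $N=0$ with $J_0=[0,1]$. Suppose it holds for $N$. Then $\sum_{n\le N}a_n^2\le64c=\beta^2$ throughout $J_N$.

**Step 1: $u_N$ varies by at most 1 on $J_N$.** For two points of $J_N$, put

$$
\Delta_n=|u_n-u_n'|+6\|\mathbf s_n-\mathbf s_n'\|_\infty ,
$$

so that $\Delta_0=0$. Let $n<N$. Since $a_n,a_n'\le\beta$, we have $|a_n-a_n'|\le\beta|u_n-u_n'|$. By (9) and the bounds on $F$ and $G$, the two values of $a_nF$ differ by at most $2K\beta(\Delta_n+3^{n-N})$. The two values of $a_n^2G$ differ by at most $3K\beta(\Delta_n+3^{n-N})$. As $\phi$ is 6-Lipschitz, (7) gives

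$$
\Delta_{n+1}\le2\Delta_n+20K\beta\,(\Delta_n+3^{n-N})\le\tfrac52\Delta_n+\tfrac12\,3^{n-N}.
$$

By induction, $\Delta_n\le3^{n-N}$. In particular $|u_N-u_N'|\le1$.

**Step 2: the next sign.** Write $E_n=u_n-u_n^\star$. By Lemma 4.5(ii), the choice $b_N=+1$ gives $E_{N+1}-E_N\in[0,2]$ on $J_{N+1}$. The choice $b_N=-1$ gives $E_{N+1}-E_N\in[-2,0]$.

If $E_N\le0$ at the left endpoint of $J_N$, then Step 1 and (10) give $E_N\in[-3,1]$ on all of $J_N$, and we choose $b_N=+1$. Otherwise $E_N\in[-1,3]$ on $J_N$, and we choose $b_N=-1$. In both cases (10) holds for $N+1$.

**Step 3: the game.** Take $\rho_0\in\bigcap_NJ_N$ and $p^0=a_0(y(\rho_0),0)$. The run is infinite, and $\epsilon_{t_n}/8\le a_n\le8\epsilon_{t_n}$ for all $n$. Within a lap, $\epsilon_t$ changes by a factor of at most $(9/8)^3<2$. Lemma 4.5(iii) now gives the claimed bounds on $\mathcal G(p^0)$ with $C=16K$.

It remains to bound the payoffs. The sums of the absolute entries of $W_0,\dots,W_3$ are $38$, $45.5$, $32$ and $4$. Also $k\|z^0\|_1\le1/2$ by the choices of $\beta_0$ and $\beta$ in Appendix D. Thus the entries of $B$ are at most $120$ in absolute value in (S). They are at most $46$ in (A), where each block contains a single $W_j$. Since $\|f\|_\infty\le2$, (6) gives $\max|A|\le\mu(3\max|B|+8/\nu)$. The leaf payoffs are therefore at most $364\mu$ in (S) and $560\mu$ in (A), in absolute value. ∎

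*Proof of Corollary 4.2.* (a) Take $c_1=\min\{1/4,\ c/(9C^2)\}$. In our games $d_1=(1-\alpha)\sqrt{\nu(1-1/k)}\ge1/2$, which handles $t=1$. We may assume that the sequence is not zero. Put

$$
\tilde\epsilon_t=\sup_j\,(8/9)^{|t-j|}\epsilon_j .
$$

This positive sequence dominates $\epsilon_t$, and its consecutive ratios lie in $[8/9,9/8]$. Moreover,

$$
\sum_t\tilde\epsilon_t^2\le\sum_j\epsilon_j^2\sum_{i\in\mathbb Z}(64/81)^{|i|}\le9\sum_j\epsilon_j^2 .
$$

Apply Theorem 4.1 to $C\tilde\epsilon_t$.

(b) Necessity is Theorem 3.1. For sufficiency, replace finitely many terms by zero and apply (a).

(c) Apply (a) to the sequence whose only nonzero term is $\epsilon_T=\sqrt{c_1}$. Apply it also to the sequence that equals $\sqrt{c_1/T}$ for $t\le T$ and vanishes afterwards. In the resulting games $\theta_I^t\ne0$ for all $I$ and all $t\ge2$. Hence the first $T$ iterates are continuous in $A$ near these games. The NE of (1) is continuous in $A$ by strong monotonicity. So $c_2=\sqrt{c_1}/2$ works on a neighborhood.

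(d) Apply Theorem 4.1 to $(t+t_*)^{-q}$ or to $1/(\sqrt{t+t_*}\log(t+t_*))$, with $t_*$ large. ∎

## C Proof of Theorem 4.3

### C.1 Machines as networks

A *stack machine* has finitely many states and finitely many stacks. Each stack holds an infinite binary word that is eventually zero. In one step, the machine reads its state and the top bits and changes its state. On each stack it then pushes a bit, pops a bit, or does nothing. Every state has a sign in $\{-1,+1\}$.

Such machines simulate multitape Turing machines with constant slowdown. A stack can serve as a unary counter, and several machines can run in lockstep on a product state set.

**Lemma C.1.** *From the transition table of a stack machine, one can compute a rational network and a form $\lambda$ such that the encoded configurations of any computation form a run. The sign $b_n$ is the sign of the state at step $n$.*

*Proof.* Following Siegelmann and Sontag [1995], encode a word $\omega_1\omega_2\cdots$ by the rational number

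$$
\xi=\sum_{i\ge1}(2\omega_i+1)4^{-i}\in[1/3,1].
$$

A configuration $y$ consists of the indicator $(y_q)_q$ of the state and the codes $\xi_l$ of the stacks. Put $\lambda=\sum_qy_q$, which equals 1.

The first layer copies $y$ and computes $[4\xi_l-2\lambda]^+$ and $[4\xi_l-3\lambda]^+$. Their difference $o_l$ is the top bit of stack $l$. For each *case* $\pi=(q,(\bar o_l)_l)$, consisting of a state and a list of bits, put

$$
M_\pi=(\lambda-y_q)+\sum_{l:\,\bar o_l=0}o_l+\sum_{l:\,\bar o_l=1}(\lambda-o_l).
$$

This is linear in the first layer. It is zero for the actual case and at least 1 for every other case.

The second layer computes $\lambda_\pi=[\lambda-M_\pi]^+$ and $\xi_{\pi l}=[\xi_l-M_\pi]^+$. These equal $1$ and $\xi_l$ for the actual case, and vanish otherwise.

In the third layer, each case $\pi$ contributes $\lambda_\pi$ to the coordinate of its successor state. To stack $l$ it contributes

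- $(\xi_{\pi l}+(2\omega+1)\lambda_\pi)/4$ if it pushes $\omega$;
- $4\xi_{\pi l}-(2\bar o_l+1)\lambda_\pi$ if it pops;
- $\xi_{\pi l}$ otherwise.

Multiply these contributions by $2^b$, where $b$ is the sign of $q$, and sum over $\pi$. Padding with zeros makes the three matrices square. ∎

### C.2 The machine

The machine lets the pulse decay for a long time and then raises it to a prescribed height. It cannot observe the size of the pulse, so it predicts the size by simulating an initial part of its own run.

**Heights.** Number all programs $1,2,\dots$. At stage $j\ge1$, let $h_j$ be the least index $h\le j$ of a program that halts within $j$ steps and was not selected at an earlier stage. Put $h_j=\infty$ if there is none. Every halting program is selected exactly once, and $h_j$ is computable in time polynomial in $j$. Define

$$
\epsilon_j=\max\Big\{\frac1{h_j},\ \frac1{\sqrt j\,\log_2(j+1)}\Big\}\le1 .
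$$

Then $\sum_j\epsilon_j^2<\infty$, while $\sum_j\epsilon_j^q=\infty$ for $0<q<2$.

**Constants and input.** Put $n_j=2^{2^{2^j}}$, so that $\log_2n_j=(\log_2n_{j-1})^2$. Thus $n_j$ eventually exceeds every polynomial in $n_{j-1}$, while $n_j^2\,2^{-n_{j-1}}\to0$.

Repeated decrementing converts an integer $N\ge1$ from binary to unary in $O(N)$ steps. Fix an integer $M$ such that this routine, on its own stacks, takes at most $MN/10$ steps.

The input of our machine $\mathcal M$ is a transition table, a rational $a_0>0$, and an integer $j_0$ in unary. We will run $\mathcal M$ on its own table. It has three components working in lockstep.

**The clock** rings at the steps $n_j$. To build it, take two unary counters. At each incoming tick, increment one counter, and at every second tick, decrement the other. When the latter is empty, emit a tick and exchange their roles. With suitable initialization, this device emits a tick at its $2^i$-th incoming tick for each $i\ge0$. Three such devices in series form the clock. Keeping the first few units of each counter in the finite control removes delays in the zero tests. A copy of $j_0$ is used to suppress the rings before $n_{j_0}$.

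**The driver** determines the signs. At step $n_j$, for $j>j_0$, it begins to empty a unary counter holding a number $N_j$, removing one unit every $M$ steps. The sign is $+1$ during the *climb*

$$
n_j\le n<n_j':=n_j+MN_j ,
$$

and is $-1$ outside the climbs. Two counters are used in turn, according to the parity of $j$.

**The planner** starts computing $N_j$ at step $n_{j-1}$, for each $j>j_0$. With $m=4n_{j-1}$, it does the following.

1. It simulates $m$ steps of the machine whose table is in the input, on that same input. The simulation has a fixed length, so there is no circularity.
2. Using Lemma C.1 and (4), it computes approximations $\tilde u$ of $u_m$ and $\tilde\phi\in[0,1/4]$ of $\phi(\mathbf s_m)$, each with error at most $1/(10n_j)$. The method is given in C.3.
3. It computes an integer $u_j^\star$ within 1 of $\log_2(a_0\epsilon_j)$.
4. It writes in unary the largest integer $N_j$ such that

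$$
\tilde u-(n_j-m)(1+\tilde\phi)+MN_j(1-\tilde\phi)\le u_j^\star . \tag{11}
$$

This defines $\mathcal M$, and hence its network and the constants $k$, $K$ and $\beta$. We next choose $a_0$ sufficiently small, and then $j_0$ sufficiently large.

### C.3 Analysis

We prove by induction on $j>j_0$ that the planner finishes before step $n_j$, that $n_j<n_j'\le3n_j$, and that

$$
u_n\le u_j^\star+1\quad(n_j\le n\le n_j'),\qquad u_{n_j'}\ge u_j^\star-M-1. \tag{12}
$$

**The sum of squares stays small.** While Lemma 4.5 applies, a climbing lap multiplies $a_n$ by at least $2^{3/4}$, and any other lap multiplies it by at most $1/2$. So the sum of $a_n^2$ over a monotone stretch is at most twice its largest term. Suppose the signs have been as prescribed and the upper bound in (12) has held up to lap $N$. Induction on the lap then gives

$$
\sum_{n\le N}a_n^2\le2a_0^2+4\sum_j(4a_0\epsilon_j)^2\le\beta^2, \tag{13}
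$$

provided $a_0$ is small. In particular, the claims for the earlier values of $j$ make Lemma 4.5 available up to lap $n_j$.

**The planner finishes in time.** The input has length $O(m)$, so $y_0,\dots,y_m$ are rational vectors with $O(m)$ bits. Given $y_n$, the update of $(a_n,\mathbf s_n)$ is the explicit rational map (15) of Appendix D.2. It is Lipschitz on $[0,1]\times[1,2]^\nu$, uniformly in $y_n$.

The planner iterates this map $m$ times, rounding to $m^2$ bits and projecting onto that box. The final error is at most $2^{-m^2+O(m)}$. Since $a_m\ge a_02^{-5m/4}$ and $\log_2n_j\le(\log_2m)^2$, this suffices to compute $\tilde u$ and $\tilde\phi$ to the required accuracy. Everything before the unary conversion thus takes time polynomial in $m$, with a polynomial independent of $j_0$.

We have

$$
u_0-O(\log j)\le u_j^\star\le u_0+1,\qquad u_0-\tfrac54m\le u_m\le0 .
$$

For large $j$, (11) therefore gives $N_j\ge1$ and $\frac34MN_j\le\frac54n_j+2$. Hence $MN_j\le2n_j$, and the conversion takes at most $n_j/5$ steps. For large $j_0$, the planner finishes in time and $n_j<n_j'\le3n_j$.

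**The climb reaches its target.** Let $n_j\le n\le n_j'$, and suppose the upper bound in (12) holds before lap $n$. Summing (7) gives

$$
u_n=u_m-(n_j-m)\big(1+\phi(\mathbf s_m)\big)+(n-n_j)\big(1-\phi(\mathbf s_m)\big)-R_n,
$$

where

$$
R_n=\sum_{i=m}^{n-1}\Big(a_iF(a_i,\mathbf s_i,y_i)+\phi(\mathbf s_i)-\phi(\mathbf s_m)\Big)\ge0 .
$$

Replacing $u_m$ and $\phi(\mathbf s_m)$ by $\tilde u$ and $\tilde\phi$ changes the first three terms by at most $1/2$ in total. Since $R_n\ge0$, (11) gives the upper bound in (12) at lap $n$. By induction it holds throughout the climb.

For the lower bound, (7) gives

$$
R_{n_j'}\le K\sum_{i=m}^{n_j'-1}\big(a_i+6(n_j'-i)a_i^2\big).
$$

The previous climb, if any, ended by lap $3n_{j-1}$. Hence $a_i\le2^{-n_{j-1}}$ for $m\le i\le n_j$, and these indices contribute $O(n_j^2\,2^{-n_{j-1}})$. During the climb, $a_i\le4a_0\,2^{-3(n_j'-i)/4}$, so the remaining indices contribute $O(a_0)$. For small $a_0$ and large $j_0$, we get $R_{n_j'}\le1/2$. By maximality of $N_j$, the left side of (11) exceeds $u_j^\star-M$. This proves the lower bound in (12) and completes the induction.

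**Conclusion.** Take the game $\mathcal G(p^0)$ with $p^0=a_0(y_0,0)$. By (5) and (6), its payoffs are rational and of order $\mu$. By (13) and Lemma 4.5(iii), $\sum_td_t^2<\infty$.

Let $t_j\ge j$ be the first iteration of lap $n_j'$. By (12), there is a rational $c_3>0$ such that

$$
d_{t_j}\ge c_3\epsilon_j\qquad\text{for all }j>j_0 .
$$

The $t_j$ are distinct, so (a) follows.

Suppose a function $T$ as in (b) exists. If program $h$ is selected at a stage $j>j_0$, then $d_{t_j}\ge c_3/h$, and so $j\le t_j<T(\lceil h/c_3\rceil)$. Running the first $\max\{j_0,T(\lceil h/c_3\rceil)\}$ stages would then decide whether $h$ halts. This is impossible, which proves (b). ∎

## D Proof of Useful Lemmas

### D.1 Proof of Lemma 4.4

Call $(S\sigma)_a$ the *input* of action $a$. It depends only on the opponent's strategy. Choose $\beta_0\le1/6$ so small that, for pulses of $\ell_1$ norm at most $\beta_0$:

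- $k\|z^0\|_1\le1/2$, so that $g\in[1/2,1]$ at every loader;
- all inputs of a player are at most $1/2$ when her opponent carries at most one pulse;
- $\delta^\tau\le\|p^\tau\|_1/2$.

This is possible because the entries of $S$ are bounded in terms of the network, and $\delta^\tau=O(\|p^\tau\|_1^2)$.

**Normalization.** We have $\mathbf 1^{\top}\hat x_i=\nu/2$, $\hat x-\hat e=(1-\alpha)(\sigma-e)$ and $Se=0$. Substituting (6) into the losses shows that, up to a multiple of $\mathbf 1$ for each player,

$$
-\hat\ell=\mu(1-\alpha)\,v,\qquad v=S\sigma-\sigma+e-g .
$$

At $\sigma=e$ we get $v=-g$, which is largest at the default of every infoset. This is the first-order optimality condition for (1), so $\hat x^*=\hat e$.

Multiples of $\mathbf 1$ cancel in (2). After dividing $\theta$ by $\eta\mu(1-\alpha)$, the update becomes

$$
\theta_I\leftarrow[\theta_I+m(I)]^+,\qquad m(I)=v(I)-\langle v(I),\sigma(I)\rangle\mathbf 1 .
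$$

**One update.** Suppose an infoset has regret $s\in[1,5/4]$ at its default, regrets $z$ on its layer actions, and regret zero at its loader. Let $p$ be the vector of probabilities of its layer actions, and let $P=\|p\|_1\le\beta_0$. Then $z=sp/(1-P)$.

The value $v$ equals $P$ at the default, $(S\sigma)_a-p_a$ at a layer action $a$, and $(S\sigma)_l-g_l$ at the loader $l$. Therefore

$$
\begin{aligned}
m_{\rm def}&=\delta:=P^2+\|p\|_2^2-\textstyle\sum_ap_a(S\sigma)_a,\\
m_a&=(S\sigma)_a-p_a-P+\delta,\\
m_l&=(S\sigma)_l-g_l-P+\delta .
\end{aligned}\tag{14}
$$

Suppose also that the opponent carries at most one pulse, of norm at most $\beta_0$. Then $(S\sigma)_l\le g_l$. We need two cases.

*Activation.* If $p=0$, then $\delta=0$. The default keeps regret $s$, the loader keeps regret zero, and each layer action receives the positive part of its input.

*Erasure.* Suppose all layer inputs at the infoset are nonpositive and $0\le\delta\le P/2$. Since $s/(1-P)\le3/2$,

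$$
z_a+m_a\le p_a/2-P+\delta\le0,\qquad m_l\le0 .
$$

The new regret vector is $s+\delta$ at the default and zero elsewhere.

When the opponent carries only $p^\tau$, layer $\tau+1$ has input $W_\tau p^\tau$, and layer $\tau-1$ has input $-W_{\tau-1}^{\top}p^\tau$. The latter is nonpositive. For $\tau\ge1$ this follows from (3), and for $\tau=0$ it follows from $W_3\ge0$.

**The first iteration.** At the uniform profile, $S^0\sigma=0$ and $\langle\zeta,\sigma\rangle=0$, so $S\sigma=\zeta$. Consider an infoset of player 0, or any infoset in (S). There $g=g^0$, and the mean of $v$ is $-1/k$. Hence $m=\zeta+e-g^0$. The new regrets are 1 at the default, $z^0$ on layer 0, and zero elsewhere. This creates $p^0$.

In (A), player 1 is still uniform when she updates, but her opponent already carries $p^0$. The two corrections in (5) cancel on her actions, where $S\sigma-g=S^0\sigma-g^0$. The vector $S^0\sigma$ sums to zero on each infoset, so $m=S^0\sigma+e-g^0$. Her loaders receive negative values, because $S^0\sigma-g^0=S\sigma-g\le0$ there. Her new regrets are therefore 1 at the defaults, $[W_0p^0]^+$ on layer 1, and zero elsewhere. This creates $p^1$.

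**Induction in (S).** Suppose the profile carries $p^\tau$, its owner has default regret $s^\tau$, and the other player has default regret $s^{\tau+1}$. The owner's inputs vanish, because her opponent plays the default. So $\delta=\delta^\tau$ in (14), and erasure leaves her with default regret $s^{\tau+2}$. At the same time, activation gives the other player the regrets $[W_\tau p^\tau]^+$ on layer $\tau+1$ and zero on layer $\tau-1$. By (4), the new profile carries $p^{\tau+1}$.

**Induction in (A).** Suppose the updating player carries $p^{\tau-1}$ and her opponent carries $p^\tau$. Her default regrets are $s^{\tau-1}$ at the infoset of layer $\tau-1$ and $s^{\tau+1}$ at that of layer $\tau+1$.

At the first infoset, the layer input is $-W_{\tau-1}^{\top}p^\tau\le0$, so $\delta=\delta^{\tau-1}$ in (14). Erasure leaves default regret $s^{\tau+3}$. At the second infoset, activation creates $p^{\tau+1}$. This is the same situation with the players exchanged and $\tau$ increased by one. ∎

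**Remark D.1.** In (S), the term containing $\zeta$ matters only in the first iteration. Afterwards it changes only the input of a loader that is never played. Starting CFR⁺ on $\mathcal G(0)$ from $\theta^1=\eta\mu(1-\alpha)(e+z^0)$, with $z^0$ placed on layer 0, therefore gives the same iterates one iteration earlier.

**Remark D.2.** The predictive variant plays in proportion to $[\theta^{t+1}+m^t]^+$ in the normalization above. In (S), replace $S^0$ by $S^0/2$. The first iteration still creates $p^0$. In an activation, the stored layer regrets are $\frac12[W_\tau p^\tau]^+$, and adding the prediction restores $[W_\tau p^\tau]^+$ without changing the default regret. In an erasure, the stored layer regrets are no larger than before, and $m\le0$ off the default. So both the stored and the predicted vector are supported on the default. The iterates are thus exactly those of Lemma 4.4.

### D.2 Proof of Lemma 4.5

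For $y\in[0,1]^w$, put $Y^0=(y,0)$ and $Y^{j+1}=[W_jY^j]^+$ for $j\le3$. The tuple $Y=(Y^0,\dots,Y^4)$ is a Lipschitz function of $y$ and lies in a fixed box of nonnegative vectors.

Given $a\in[0,1]$ and $\mathbf s=(s_0,\dots,s_{\nu-1})\in[1,2]^\nu$, put $Z_0=1$ and, for $j=0,\dots,3$,

$$
\begin{aligned}
Z_{j+1}&=s_{j+1}Z_j+a\|Y^{j+1}\|_1,\\
s_{j+\nu}&=s_j+a^2\left(\frac{\|Y^j\|_1^2+\|Y^j\|_2^2}{Z_j^2}+\chi\frac{\|Y^{j+1}\|_2^2}{Z_jZ_{j+1}}\right).
\end{aligned}
$$

Take $(a,\mathbf s,y)=(a_n,\mathbf s_n,y_n)$. Since $\langle W_jY^j,Y^{j+1}\rangle=\|Y^{j+1}\|_2^2$, substitution into (4) gives $p^{4n+j}=a_nY^j/Z_j$, and

$$
a_{n+1}=2^{b_n}a_n/Z_4,\qquad\mathbf s_{n+1}=(s_4,\dots,s_{\nu+3}). \tag{15}
$$

Now regard $(a,\mathbf s,Y)$ as independent variables in a compact box. On this box, $\|Y^j\|_1$ is linear and $1=Z_0\le\dots\le Z_4$. All the quantities above are therefore rational functions without poles on the box. It follows that $(s_4,\dots,s_{\nu+3})=\mathbf s+a^2G$ with $G\ge0$ smooth.

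Moreover $Z_4\ge s_1s_2s_3s_4\ge2^{\phi(\mathbf s)}$, with equality throughout at $a=0$. Hence

$$
F=\big(\log_2Z_4-\phi(\mathbf s)\big)/a
$$

extends to a smooth nonnegative function on the box. Composing with $y\mapsto Y$ makes $F$ and $G$ bounded Lipschitz functions of $(a,\mathbf s,y)$. Let $K_0\ge1$ bound their values and Lipschitz constants.

Choose $\beta$ so that $K_0\beta\le0.01$, and $\beta\|Y^j\|_1\le\beta_0$ on the box. By induction on $n$,

$$
\mathbf 1\le\mathbf s_{n+1}\le\Big(1+K_0\sum_{i\le n}a_i^2\Big)\mathbf 1\le1.01\cdot\mathbf 1 .
$$

Together with (15), this proves (i). Part (ii) follows from

$$
0\le\phi(\mathbf s_n)+a_nF\le4\log_21.01+0.01<1/4 .
$$

The hypotheses of Lemma 4.4 now hold through lap $N$. Consequently,

$$
d_t^2=(1-\alpha)^2\sum_\tau\big(\|p^\tau\|_1^2+\|p^\tau\|_2^2\big),
$$

where the sum is over the one or two pulses carried by $\sigma^t$. In lap $n$, these pulses have the form $a_nY^j/Z_j$ with $1\le Z_j\le2^{1/4}$.

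The norms $\|Y^j\|_1$ are bounded above. They are also bounded away from zero, because $\|Y^4\|_1\ge\lambda(\Phi(y_n))\ge1/2$ and $\|Y^4\|_1=O(\|Y^j\|_1)$. Since $1/2\le1-\alpha\le1$, part (iii) holds for a suitable $K\ge K_0$. ∎
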